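\documentclass[pdflatex,sn-mathphys-num]{sn-jnl}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{manyfoot}
\usepackage{braket}
\usepackage{bm}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\deff}{d_{\mathrm{eff}}}

\begin{document}

\title[Sharp Covering Numbers of Quantum-Classical Neural Networks]{Sharp Covering Numbers of Quantum-Classical Neural Networks for Lindblad Master Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{Lindblad master equations can be solved variationally with a quantum circuit whose rotation angles are the outputs of a classical network evaluated at time $t$. Florencio, Guerrero and Romera bounded the $\eps$-covering number of this ansatz by an expression with exponent $n_wN_{\mathrm{rg}}2^{2k}$, for $n_w$ classical parameters of bounded Euclidean norm, $N_{\mathrm{rg}}$ rotation gates and $k$ qubits. Standard parameter counting lowers the exponent to $n_w$. We prove an explicit bound with exponent $\mathcal{O}(\sqrt{n_w}+\log(1/\eps))$, independent of the circuit, and we determine the worst-case exponent up to constant factors for every $n_w$ and all small $\eps$. For each fixed circuit and observable we also obtain the exact asymptotics of the logarithm of the covering number, including the leading constant. As the classical network is widened, this quantity levels off at $r\log^2(1/\eps)/\log\log(1/\eps)$, where $r$ is the number of linearly independent partial derivatives of the expectation value with respect to the angles.}

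\maketitle

\section{Introduction}\label{sec1}

A Markovian open quantum system evolves according to the Lindblad master equation \cite{Gori,Lind}. Its density matrix has exponentially many entries, which makes compact variational descriptions attractive. Florencio, Guerrero and Romera \cite{FGR} recently introduced one in which a quantum neural network (QNN) prepares a purification of the state, while a classical neural network (CNN) supplies the rotation angles as functions of time.

The expressivity of such a model is measured by its covering number. The main theorem of \cite{FGR} bounds this number by a power with exponent $n_wN_{\mathrm{rg}}2^{2k}$. That exponent is interpreted there as an effective dimension, and its linear growth in $n_w$ motivates widening the CNN before adding qubits. An upper bound alone, however, does not tell how much a wider network can really represent.

Most covering estimates for quantum models count parameters. This is the case for the bounds of Du et al.\ \cite{Du} and Caro et al.\ \cite{Caro22}, for the recent estimates in \cite{Ohno,Kerenidis}, and for the bound of Wu et al.\ \cite{Wu} on circuits followed by classical layers. Applied to the present ansatz, the method gives the exponent $n_w$, which is therefore the benchmark to beat. For a fixed data encoding one may instead cover a space of trigonometric polynomials \cite{Caro21}, but here the encoding itself is trained.

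On the classical side, matching upper and lower bounds are known for ReLU networks \cite{Ou} and for variation spaces of shallow networks \cite{SiegelXu}. For analytic activations, Wang, Wang and Ziyin \cite{Wang} compress a fixed network to polylogarithmic width, and Attali \cite{Attali} approximates shallow networks with bounded coefficients by polynomials. These arguments are close to the entropy estimates for analytic functions of Kolmogorov and Tikhomirov \cite{KT}. They do not account for the composition with a circuit, which turns the poles of the activation into essential singularities.

In this work we determine the covering number of the ansatz of \cite{FGR} in two senses. Theorem~1 treats the worst case over all circuits. It gives an explicit bound whose exponent grows only like $\sqrt{n_w}$, and then the optimal exponent, up to constants, as a joint function of $n_w$ and $\eps$. Theorem~2 gives the exact asymptotics for each individual circuit and observable. To our knowledge, these are the first bounds for this model that go below parameter counting, and the first lower bounds. The main new tool is Proposition~1, which recovers the individual Fourier components of an expectation value from their sum with almost no loss of accuracy.

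\section{Trajectories of an Ansatz Composed of a QNN and a CNN}\label{sec2}

Consider a circuit on $k=K_S+K_A$ system and ancilla qubits, with $N=N_{\mathrm{rg}}$ rotation gates:
\begin{align}
U(\bm\theta)=V_Ne^{-\ii\theta_NP_N/2}V_{N-1}\cdots V_1e^{-\ii\theta_1P_1/2}V_0,
\end{align}
where the $P_j$ are Pauli operators and the $V_j$ are fixed unitaries. For a system observable $O$, normalized throughout so that its spectral norm is at most $1$, put
\begin{align}
\rho(\bm\theta)=\mathrm{Tr}_A\big(U(\bm\theta)\ket{0}\bra{0}U(\bm\theta)^\dagger\big),\qquad F(\bm\theta)=\mathrm{Tr}\big(O\rho(\bm\theta)\big).
\end{align}
As in \cite{FGR}, gate $j$ is driven by $n_j\ge1$ neurons:
\begin{align}
\theta_j(t;\mathbf w)=\theta_{0,j}+t\,g_j(t),\qquad g_j(t)=\sum_{\alpha=1}^{n_j}\tanh(w_{j\alpha}t+b_{j\alpha}).
\end{align}
There are $n=\sum_jn_j$ neurons, and the vector $\mathbf w$ collects their $n_w=2n$ slopes and biases. Given a time horizon $T>0$ and a bound $W=w_{\max}>0$ on the Euclidean norm, the hypothesis class is
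\begin{align}
\cF=\{f_{\mathbf w}:\|\mathbf w\|_2\le W\},\qquad f_{\mathbf w}(t)=F(\bm\theta(t;\mathbf w)),\quad 0\le t\le T.
\end{align}
We write $\cN(\eps,\cF)$ for the least number of closed balls of radius $\eps$ in $C[0,T]$ that cover $\cF$. An upper bound in this norm also holds at a single time, on any set of collocation points, and in mean square. We set $\ell=\log(1/\eps)$ and $J=[T/2,T]$, and $\|\cdot\|_I$ denotes the supremum norm on $I$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Elementary estimates for the ansatz}\label{subsec21}

Each angle occurs in one Pauli rotation, so
\begin{align}\label{eq:fourier}
F(\bm\theta)=\sum_{\omega\in\Omega}c_\omega e^{\ii\omega\cdot\bm\theta},\qquad \Omega\subseteq\{-1,0,1\}^N,\quad c_\omega\ne0.
\end{align}
For real angles, $|F|\le1$ and $|\partial_jF|\le1$. For complex angles we replace $U^\dagger$ by $U^{-1}$ and use $\|e^{\pm\ii\theta P/2}\|\le e^{|\mathrm{Im}\,\theta|/2}$, which gives
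\begin{align}\label{eq:growth}
|F(\bm\theta)|\le\exp\Big(\sum_j|\mathrm{Im}\,\theta_j|\Big).
\end{align}
The identities $|\tanh(x+\ii y)|^2=\frac{\cosh2x-\cos2y}{\cosh2x+\cos2y}$ and $\tanh'=1-\tanh^2$ show that, for $|\mathrm{Im}\,z|\le\pi/4$,
\begin{align}\label{eq:tanh}
|\tanh z|\le\min\{1,2|z|\},\qquad|\tanh'z|\le2,\qquad|\tanh z-z|\le|z|^2.
\end{align}

\section{Expressivity and effective dimension}\label{sec3}

We rely on four known facts.
\medskip

\textbf{Property 1.\footnote{This is the usual volume comparison; see Section 4.2 of \cite{Vers}.}}
\emph{A ball of radius $B$ in a real normed space of dimension $d$ can be covered by $(1+2B/\eps)^d$ balls of radius $\eps$. In particular, if $\eps\le1$ and every member of a class of functions bounded by $1$ is within $\eps/2$ of a fixed $d$-dimensional space, the class has covering number at most $(7/\eps)^d$.}
\medskip

\textbf{Property 2.\footnote{See Theorem 8.2 in \cite{Tref}. The last assertion is Hadamard's three-circles theorem after the Joukowski map.}}
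\emph{For an interval $I$ and $\varrho>1$, let $\cE_\varrho(I)$ be the filled ellipse with foci at the endpoints of $I$ and semi-minor axis $\frac{|I|}{2}\sinh\log\varrho$. Let $h$ be holomorphic with $|h|\le B$ on $\cE_\varrho(I)$. Then on $I$ the function $h$ is within $2B\varrho^{-m}/(\varrho-1)$ of a polynomial of degree at most $m$. Moreover, $|h|^2\le B\|h\|_I$ on $\cE_{\sqrt\varrho}(I)$.}
\medskip

\textbf{Property 3.\footnote{This is a weak form of the bounds in \cite{Warren,PR}.}}
\emph{Any $s\ge1$ real polynomials of degree at most $m\ge1$ in $d$ variables realize at most $(8ems)^d$ sign vectors in $\{-1,0,1\}^s$.}
\medskip

\textbf{Property 4.\footnote{This is the matroid union theorem of Nash-Williams and Edmonds; see Chapter 42 of \cite{Schrijver}.}}
\emph{In a finite family $Y$ of vectors, the largest size of a union of $m$ disjoint linearly independent subfamilies is $\min_{X\subseteq Y}(m\dim\mathrm{span}\,X+|Y\setminus X|)$.}
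\medskip

By the Cauchy--Schwarz inequality, $\mathbf w\mapsto f_{\mathbf w}$ is Lipschitz with constant $T(1+T)\sqrt n$. Property~1 thus yields the parameter-counting bound mentioned in the introduction:
\begin{align}\label{eq:count}
\cN(\eps,\cF)\le\big(1+2T(1+T)W\sqrt n/\eps\big)^{n_w}.
\end{align}

To obtain lower bounds we must exclude cancellations between the terms of \eqref{eq:fourier}. The next result does so. The use of a Wronskian for this purpose is classical in transcendence theory, and estimates of a related kind for entire functions appear in \cite{CP}. The small loss in \eqref{eq:sep} comes from choosing the best of many poles of $\tanh$.
\medskip

\textbf{Proposition 1.}
\emph{Fix $N$ and $T$. There is a constant $C$ such that the following holds for all large $u$. Let $a=1/\log u$ and $q\le\log u$. Let $\omega_1,\dots,\omega_q\in\mathbb Z^N$ have entries of modulus at most $q$, and suppose that the numbers $\lambda_\nu=\sum_{j=1}^N3^{-j}\omega_{\nu j}$ are distinct. Put $\psi_\nu(z)=z\sum_{j=1}^N\omega_{\nu j}\tanh(3^jaz)$. If $h_1,\dots,h_q$ are holomorphic and bounded by $e^u$ on $|z|\le u^{1/10}$, and $\|\sum_\nu h_\nu e^{\ii\psi_\nu}\|_J\le2e^{-u}$, then}
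\begin{align}\label{eq:sep}
\max_\nu\max_{|z|\le1+T}|h_\nu(z)|\le\exp\Big(-u+Cqu\,\frac{\log\log u}{\log u}\Big).
\end{align}

\begin{proof}[Proof of Proposition 1]
Let $m=\lceil30u/\log u\rceil$ and $E=(\log u)^{qm}$. For large $u$, we have $qm\le31u$, and factors of the form $C^{qm}$ or $\exp((\log u)^C)$ are at most $E$.

On $|z|\le1+T$, the function $h_\nu$ differs from its Taylor polynomial of degree $m$ by at most $e^u((1+T)u^{-1/10})^m\le e^{-u}/q$. Write this polynomial as $\beta_\nu p_\nu$, where
\begin{align}
p_\nu(z)=\prod_\zeta\frac{z-\zeta}{\max\{1,|\zeta|\}},\qquad\text{so that}\qquad|p_\nu^{(s)}(z)|\le m^s(1+|z|)^m.
\end{align}
The product runs over its zeros. For the zero polynomial we take $\beta_\nu=0$ and $p_\nu=1$. Set $y_\nu=p_\nu e^{\ii\psi_\nu}$ and $y=\sum_\nu\beta_\nu y_\nu$. Since $\|y\|_J\le3e^{-u}$, it suffices to prove
\begin{align}\label{eq:goal}
\|y\|_J\ge E^{-C}\max_\nu|\beta_\nu|.
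\end{align}
This inequality is homogeneous, so we normalize $\max_\nu|\beta_\nu|=1$. We work with the meromorphic function
\begin{align}
\Delta=e^{-\ii\sum_\nu\psi_\nu}\det\big[y_\nu^{(s)}\big]=\det\big[(\partial_z+\ii\psi_\nu')^sp_\nu\big]_{0\le s<q,\ 1\le\nu\le q}.
\end{align}

\emph{Step 1: a point where $\Delta$ is not small.} The numbers $x_\nu=\lambda_\nu/q$ lie in $[-\frac12,\frac12]$ and are $3^{-N}/q$-separated. Ordering them increasingly, we have
\[
\prod_{\nu'\ne\nu}|x_\nu-x_{\nu'}|\ge(3^Nq)^{1-q}(\nu-1)!\,(q-\nu)!\ge C^{-q}.
\]
By Lagrange interpolation, the inverse of the Vandermonde matrix $[x_\nu^s]$ has norm at most $C^q\le u^{C_0}$, with $C_0=C_0(N)>0$. Put $\delta=u^{-C_0-7}$.

The unit discs centred at $\ii\pi(\mu+\frac12)/a$, for integers $0\le\mu<\lceil\log u\rceil$, are disjoint. Hence one of them, with centre $z_*$, contains at most $qm/\log u$ zeros of $\Pi=\prod_\nu p_\nu$. Note that $1\le|z_*|\le C\log^2u$. Choose $z_0$ on the circle $|z-z_*|=\delta$ at distance at least $\delta u^{-2}$ from every zero of $\Pi$. This is possible because each of the at most $31u$ zeros excludes at most a fraction $u^{-2}$ of the circle. A zero in the chosen disc contributes to $|\Pi(z_0)|$ a factor of at least $\delta u^{-3}$, and any other zero a factor of at least $c/\log^2u$. Therefore
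\begin{align}\label{eq:Pi}
|\Pi(z_0)|\ge(\delta u^{-3})^{qm/\log u}(c/\log^2u)^{qm}\ge E^{-C}.
\end{align}

Since $3^j$ is odd, $\tanh(3^jaz)=\coth(3^ja(z-z_*))$. On the chosen disc, $\psi_\nu$ is thus $\lambda_\nu z_*/(a(z-z_*))$ plus a holomorphic function bounded by $(\log u)^C$. Let $\tau=\ii a(z_0-z_*)^2/(qz_*)$, so that $|\tau|\le\delta^2/q$. At $z=z_0+\tau\xi$ with $|\xi|\le q$ we obtain
\[
\ii\tau\psi_\nu'(z)=x_\nu+\mathcal O(\delta),\qquad|\tau p_\nu'(z)/p_\nu(z)|\le2mu^2\delta\le u^3\delta.
\]
Integrating the logarithmic derivative of $y_\nu$ and using $e^q\le u$ gives
\[
y_\nu(z_0+\tau\xi)/y_\nu(z_0)=e^{x_\nu\xi}+\mathcal O(u^5\delta),\qquad|\xi|\le q.
\]
By Cauchy's estimates and $s!\le q^s$, the matrix $[\tau^sy_\nu^{(s)}(z_0)/y_\nu(z_0)]$ differs entrywise from $[x_\nu^s]$ by $\mathcal O(u^5\delta)$. All its singular values are therefore at least $u^{-C_0}/2$. Together with \eqref{eq:Pi} and $|\tau|\le1$, this yields $|\Delta(z_0)|\ge E^{-C}$.

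\emph{Step 2: passage to the interval.} The entry $(\partial_z+\ii\psi_\nu')^sp_\nu$ is a linear combination of $p_\nu,\dots,p_\nu^{(s)}$. Its coefficients are polynomials of degree at most $s$ in $z$ and at most $2s$ in the functions $\tanh(3^jaz)$, and the moduli of their numerical coefficients sum to at most $(Cq)^s$. Let $\Gamma(z)=\prod_j\cosh(3^jaz)^{q^2}$. Then $\Gamma\Delta$ is entire and bounded by $E^C$ on $|z|\le\log^7u$.

For $\varrho=\log^6u$, this disc contains $\cE_\varrho(J)$, and $z_0\in\cE_{\sqrt\varrho}(J)$. Also $|\Gamma(z_0)|\ge(ca\delta)^{Nq^2}\ge E^{-1}$ and $\|\Gamma\|_J\le E$. Property~2 applied to $\Gamma\Delta$ gives $\|\Delta\|_J\ge E^{-C}$.

\emph{Step 3: return to $y$.} In the Wronskian, replace a column with $|\beta_\nu|=1$ by the derivatives of $y$. Its modulus does not change. Since the $\psi_\nu$ are real on $J$, expansion along that column gives $\|\Delta\|_J\le E^C\max_{s<q}\|y^{(s)}\|_J$. On $\cE_4(J)$, the $\psi_\nu$ are holomorphic and bounded by $Cq$, so $|y|\le E^C$ there. Property~2 and Cauchy's estimates give $\|y^{(s)}\|_J\le E^C\|y\|_J^{1/2}$ for $s<q$. Combining these bounds with Step~2 proves \eqref{eq:goal}.
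\end{proof}

We can now determine the worst case over all circuits.
\medskip

\textbf{Theorem 1.}
\emph{(a) Let $\kappa=2+TW$. For every circuit, every observable and every $0<\eps\le1$,}
\begin{align}\label{eq:explicit}
\cN(\eps,\cF)\le\Big(\frac7\eps\Big)^{3T(1+T)W\sqrt{n_w}\,+\,\kappa\log(4\kappa/\eps)\,+\,2}.
\end{align}
\emph{(b) There are $c,C,\eps_0>0$, depending only on $T$ and $W$, such that for every even $n_w\ge2$ and every $0<\eps\le\eps_0$,}
\begin{align}\label{eq:worst}
c\,d_*\ell\le\sup\log\cN(\eps,\cF)\le C\,d_*\ell,
\end{align}
\emph{where the supremum runs over all models with $n_w$ classical parameters, and}
\begin{align}\label{eq:dstar}
d_*=\min\Big\{n_w,\ \sqrt{n_w}+\frac{\ell}{\log(2+\ell/\sqrt{n_w})}+\frac{\ell}{\log\log\ell}\Big\}.
\end{align}

\begin{proof}[Proof of Theorem 1]
Constants in this proof depend only on $T$ and $W$.

\emph{Part (a).} Let $\cE_\varrho([0,T])$ have semi-minor axis $h=\min\{T/2,\pi/(4W)\}$. Then
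\[
\frac1{\log\varrho}=\frac1{\mathrm{arsinh}(2h/T)}\le\frac{3T}{5h}\le\kappa.
\]
On this ellipse $|z|\le5T/4$, and \eqref{eq:tanh} bounds the derivative of $z\tanh(wz+b)$ by $5T|w|+2|b|$. We sum over the neurons and integrate vertically from the real axis. By \eqref{eq:growth}, $|f_{\mathbf w}|\le B$ on the ellipse, where $\log B=h(5T+2)W\sqrt n$. By Property~2, $f_{\mathbf w}$ is within $2\kappa B\varrho^{-m}$ of a real polynomial of degree at most $m$. This error is at most $\eps/2$ for
\[
m=\big\lceil3T(1+T)W\sqrt{n_w}+\kappa\log(4\kappa/\eps)\big\rceil.
\]
Property~1 with $d=m+1$ gives \eqref{eq:explicit}.

\emph{Upper bound in (b).} If $d_*=n_w$, then $n_w\le C\ell$ and \eqref{eq:count} suffices. It remains to prove
\begin{align}\label{eq:refined}
\log\cN(\eps,\cF)\le C\ell\Big(\sqrt{n_w}+\frac{\ell}{\log(2+x)}\Big),\qquad x=\min\Big\{\frac{\ell}{\sqrt{n_w}},\log\ell\Big\}.
\end{align}
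For bounded $x$ this follows from (a). Assume that $x$ is large, so that $n\le\ell^2$, and put $\varrho=x^{1/4}$.

Call a neuron steep if $|w|>1/(2\varrho)$. There are at most $4W^2\varrho^2$ steep neurons. Round their parameters towards zero to multiples of $\eps^2$. This changes $f_{\mathbf w}$ by at most $\eps/2$ and leaves their slopes at least $1/(4\varrho)$ in modulus. There are at most $\exp(C\varrho^2\ell)$ choices of the steep neurons and their rounded parameters. Fix one choice, and let $f$ be any resulting function.

Let $Z$ be the set of poles of the steep neurons in $|z|\le\varrho+1$. The poles of one neuron are at least $\pi/W$ apart and at least $\pi/(2W)$ from the real axis. In particular, $|Z|\le C\varrho^3$. Remove from the disc $|z|\le\varrho$ the open discs of radius $\ell^{-1/2}$ about the points of $Z$. On the remaining set every steep neuron is bounded by $C\varrho\sqrt\ell$, and \eqref{eq:tanh} applies to the other neurons. By \eqref{eq:growth},
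\[
\log|f|\le C\varrho^4\sqrt\ell+C\varrho^2\sqrt n\le C\ell
\]
on that set.

For $t\in[0,T]$, apply Cauchy's formula on this set. Its boundary consists of circular arcs of total length at most $C\varrho^3$. On the outer arcs, and on the arcs centred at $\zeta\in Z$, we expand respectively
\[
\frac1{z-t}=\sum_{s\ge0}\frac{t^s}{z^{s+1}},\qquad\frac1{z-t}=-\sum_{s\ge0}\frac{(z-\zeta)^s}{(t-\zeta)^{s+1}}.
\]
The ratios of these series are at most $T/\varrho$ and $C\ell^{-1/2}$. Keeping $C\ell/\log\varrho$ terms of the first and $C\ell/\log\ell$ terms of the second leaves a total error of at most $\eps/4$. After taking real parts, the approximant lies in a space that depends only on the fixed choice and has dimension at most
\[
C\ell/\log\varrho+C\varrho^3\ell/\log\ell\le C\ell/\log\varrho,
\]
where we used $\varrho^4\le\log\ell$. Property~1 at radius $\eps/2$ now gives $\log\cN(\eps,\cF)\le C\varrho^2\ell+C\ell^2/\log\varrho$, which implies \eqref{eq:refined}.

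\emph{Lower bound in (b).} Unused neurons may be given zero parameters, so it is enough to use at most $n$ of them. We take $\bm\theta_0=0$ and a single layer of gates $RY(\theta)=e^{-\ii\theta\sigma_y/2}$. One neuron with zero slope and $O=\sigma_x$ give $f(T)=\sin(T\tanh b)$, whence $\log\cN\ge\ell-C$. We may thus assume that $n$ is large.

Call a register of dimension $D\le n/2$ a clock if its state $\ket{\phi(t)}$ is produced by at most $n/2$ neurons, whose parameters are fixed and have norm at most $W/2$. Suppose that, for some $t_1,\dots,t_D\in J$, the matrix $\Phi$ with columns $\ket{\phi(t_i)}$ has least singular value $\sigma>0$. Add $D$ qubits. Drive the $i$th by $\lfloor n/(2D)\rfloor$ neurons with zero slope and a common bias $b_i$, where $|b_i|\le W/\sqrt n$. The total parameter norm is at most $W$. The matrix $A=\sigma\Phi^{-1}$ is a contraction, so
\begin{align}
O=\sum_{i=1}^DA^\dagger\ket{i}\bra{i}A\otimes\sigma_x^{(i)}
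\end{align}
has norm at most $1$. It gives $f(t_i)=\sigma^2\sin(t_i\lfloor n/(2D)\rfloor\tanh b_i)$. As the $b_i$ vary, these values fill a cube, and comparison of volumes yields
\begin{align}
\cN(\eps,\cF)\ge\big(c\,\sigma^2\min\{1,\sqrt n/D\}/\eps\big)^D.
\end{align}
Hence $\log\cN\ge D\ell/3$ whenever $\sigma\ge\eps^{1/4}$ and $D\le\max\{\sqrt n,\ell\}$.

When $D\le\ell$, such times $t_i$ exist as soon as
\begin{align}\label{eq:clock}
\max_{t\in J}|\langle v|\phi(t)\rangle|\ge\eps^{1/5}\qquad\text{for every unit vector }v.
\end{align}
Indeed, choose the $t_i$ to maximize $|\det\Phi|$. By Cramer's rule, each $\phi(t)$ with $t\in J$ is a combination of the $\phi(t_i)$ with coefficients of modulus at most $1$. Thus $\sigma\ge\eps^{1/5}/\sqrt D\ge\eps^{1/4}$.

Our clocks are the registers used in phase estimation \cite{NC}. For $D$ a power of two, rotate $\log_2D$ qubits by the angles $\chi,2\chi,4\chi,\dots$. In a product eigenbasis of $\sigma_y$, and up to a phase, the state is
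\[
\ket{\phi_D[\chi]}=D^{-1/2}\sum_{\mu=0}^{D-1}e^{\ii\mu\chi}\ket{\mu}.
\]
For $\chi=\gamma t$ we need at most $CD\gamma\sqrt n+\log_2D$ neurons with zero slope and biases in $[0,W/(2\sqrt n)]$. Fix a small $c_1\le\min\{1,1/T\}$. If $D\le n$ and $D\gamma\le c_1\sqrt n$, this uses at most $n/4$ neurons, with parameter norm at most $W/4$.

We also need an interpolation estimate. If $0<\gamma\le\min\{1,1/T\}$ and $Q$ is a polynomial of degree less than $D$ whose coefficient vector has Euclidean norm $1$, then
\begin{align}\label{eq:lagrange}
\max_{t\in J}|Q(e^{\ii\gamma t})|\ge(c\gamma)^D.
\end{align}
To see this, take $t_i=T/2+iT/(2D)$, $1\le i\le D$. The nodes $e^{\ii\gamma t_i}$ and $e^{\ii\gamma t_{i'}}$ are at least $c\gamma|i-i'|/D$ apart, so the coefficients of each Lagrange polynomial have total modulus at most $(C/\gamma)^D$.

We now build one clock for each summand in \eqref{eq:dstar}.

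(i) Take $\gamma=4\pi/T$ and the largest power of two $D\le c_1\sqrt n/\gamma$. At the times $t_i$ just defined, the states $\phi_D[\gamma t_i]$ are orthonormal. Thus $\sigma=1$ and $D\ge c\sqrt n$.

(ii) Take the largest power of two $D\le c_2\min\{n,\ell/\log(2+\ell/\sqrt n)\}$. By (i) we may assume $D\ge\sqrt n$. Let $\gamma=c_1\sqrt n/D$. For small $c_2$, we have $1/(c\gamma)\le2+\ell/\sqrt n$, and hence $(c\gamma)^D\ge\eps^{1/6}$. So \eqref{eq:lagrange} implies \eqref{eq:clock} for $\phi_D[\gamma t]$.

(iii) It remains to reach $D\ge c\min\{n,\ell/\log\log\ell\}$. By (ii) we may assume $n\ge\ell/\log\ell$. Put $u=\ell/6$, $a=1/\log u$ and $\chi(t)=t\tanh(3at)$. For a small constant $c_3$, choose successively the largest powers of two with
\[
m\le c_3\frac{u}{\log u},\qquad q\le\min\Big\{c_3\frac{\log u}{\log\log u},\frac n{2m}\Big\}.
\]
Consider $\phi(t)=\phi_m[t/m]\otimes\phi_q[\chi(t)]$. Its dimension $D=mq$ has the required size. The second factor uses $q-1$ neurons, with parameter norm at most $3/\sqrt{\log u}$, so $\phi$ is a clock. For a unit vector $v$,
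\[
\sqrt D\,\langle v|\phi(t)\rangle=\sum_{\nu=0}^{q-1}h_\nu(t)e^{\ii\nu\chi(t)},\qquad h_\nu(z)=Q_\nu(e^{\ii z/m}),\quad\deg Q_\nu<m.
\]
Here $|h_\nu(z)|\le\sqrt m\,e^{|z|}$. Some $Q_\nu$ has coefficient norm at least $q^{-1/2}$, and for it \eqref{eq:lagrange} gives $\|h_\nu\|_J\ge q^{-1/2}(c/m)^m\ge e^{-u/4}$. If the sum were bounded by $2e^{-u}$ on $J$, Proposition~1 with $N=1$ would give $\|h_\nu\|_J\le e^{-u/2}$, a contradiction. Since $2e^{-u}/\sqrt D\ge\eps^{1/5}$, condition \eqref{eq:clock} holds.

The largest of the three dimensions is at least $c\,d_*$, which completes the proof.
\end{proof}

The circuits in this lower bound depend on $n_w$ and $\eps$. We next keep the circuit and the observable fixed, and let only the classical widths vary. For $S\subseteq\{1,\dots,N\}$, let $r(S)$ be the dimension of the span of the functions $\partial_jF$, $j\in S$. Define
\begin{align}\label{eq:deff}
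R(x)=\min_{S}\Big(x\,r(S)+\sum_{j\notin S}n_j\Big),\qquad M=\frac{\ell}{\log\ell},\qquad\deff=\frac2M\int_0^MR(x)\,dx.
\end{align}

\textbf{Theorem 2.}
\emph{Fix $T$, $W$, $\bm\theta_0$, the circuit and the observable, with $F$ nonconstant. As $\eps\to0$,}
\begin{align}\label{eq:exact}
\log\cN(\eps,\cF)=(1+o(1))\,\deff\,\ell,
\end{align}
\emph{uniformly over all widths $n_1,\dots,n_N\ge1$ with $\log n_w\le\ell^{3/2}$. If moreover every $n_j\ge M$, then, with $r=r(\{1,\dots,N\})$,}
\begin{align}\label{eq:sat}
\log\cN(\eps,\cF)=(r+o(1))\,\frac{\log^2(1/\eps)}{\log\log(1/\eps)}.
\end{align}

\begin{proof}[Proof of Theorem 2]
Constants may now depend on all the fixed data, but not on the widths. By \eqref{eq:fourier}, $r(S)$ is the rank of the vectors $v_j=(\omega_j)_{\omega\in\Omega}$, $j\in S$. Gates with $v_j=0$ affect neither $\cF$ nor $R$, and we discard them. The function $R$ is concave and nondecreasing, with $R(0)=0$, and
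\begin{align}\label{eq:R}
\min\{x,n\}\le R(x)\le\min\{Nx,n\},\qquad R(M)\le\deff\le2R(M).
\end{align}
If every $n_j\ge M$, then $R(x)=rx$ on $[0,M]$, so \eqref{eq:sat} follows from \eqref{eq:exact}.

\emph{Upper bound.} If $n\le\ell/\log^2\ell$, then $\deff=(1+o(1))n_w$ and \eqref{eq:count} suffices. Otherwise $\deff\ge\ell/\log^2\ell$. By \eqref{eq:fourier}, $f_{\mathbf w}$ is a Lipschitz function of
\[
G=\sum_jv_jg_j:[0,T]\to\mathbb R^\Omega,
\]
where $\mathbb R^\Omega$ carries the maximum norm. We therefore cover the class $\mathcal G$ of these functions.

Let $\sqrt\ell\le u\le2\ell$. We claim that there is a vector-valued polynomial $P(t,\mathbf x)$ of total degree at most $C\ell$, with $\mathbf x\in\mathbb R^{d(u)}$ and
\begin{align}\label{eq:du}
d(u)\le(2+o(1))R(u/\log\ell)+C\ell/\log^3\ell,
\end{align}
such that every $G\in\mathcal G$ is within $e^{-u}/10$ of some $P(\cdot,\mathbf x)$.

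Let $S$ attain the minimum defining $R(u/\log\ell)$, and let $\varrho^2=\ell/\log^3\ell$. Retain all neurons of the gates outside $S$. In each gate of $S$, retain the $\lceil4W^2\varrho^2\rceil$ neurons of largest $|w|$, or all neurons if there are fewer. Neurons of one gate are interchangeable, so this involves no discrete choice. At most $C\ell$ neurons are retained, and their parameters become coordinates of $\mathbf x$. In them we replace $\tanh$ by a polynomial of degree at most $C\ell$ with error $e^{-3\ell}$ on $[-(1+T)W,(1+T)W]$, which exists by Property~2.

The other neurons have $|w|\le1/(2\varrho)$, and their total contribution takes values in $\mathrm{span}\{v_j:j\in S\}$. By \eqref{eq:tanh}, it is an affine function plus a holomorphic function bounded by $C\varrho^2$ on $|z|\le\varrho$. It is thus within $e^{-u}/20$ on $[0,T]$ of its Taylor polynomial of degree
\[
\Big\lceil\frac{u+C\log\ell}{\log(\varrho/T)}\Big\rceil=(2+o(1))\frac u{\log\ell}.
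\]
Each coefficient adds $r(S)$ coordinates to $\mathbf x$. This proves the claim.

Since the best set $S$ depends on $u$, we refine the cover one scale at a time. At each scale we count sign vectors, in the manner of \cite{GJ}. By \eqref{eq:tanh}, each $G$ is within $C$ of an affine function with coefficients bounded by $C\sqrt n$. So $\mathcal G$ is covered by $(2n)^C$ balls of a constant radius $C_1\ge1$. Put $u_i=i\sqrt\ell$ and $\eps_i=C_1e^{-u_i}$ for $0\le i\le i_*=\lceil\sqrt\ell\rceil+1$.

Consider the members of $\mathcal G$ in one ball of radius $\eps_{i-1}$, and their approximants $P(\cdot,\mathbf x)$ for $u=u_i$. By Markov's inequality, the supremum norm of a polynomial of degree at most $C\ell$ is at most twice its maximum on a fixed grid of $\mathcal O(\ell^2)$ times. At each grid time, each component of the approximants lies in an interval of length $3\eps_{i-1}$. Divide this interval into pieces of length at most $e^{-u_i}/10$, using $Ce^{\sqrt\ell}$ cut points. If two approximants have the same signs relative to all cut points, the corresponding members of $\mathcal G$ are within $2e^{-u_i}/5\le\eps_i$ of each other. By Property~3, the part of $\mathcal G$ in our ball is covered by $\exp(d(u_i)(\sqrt\ell+C\log\ell))$ balls of radius $\eps_i$.

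Because $\eps_{i_*}=o(\eps)$, we conclude from \eqref{eq:du} that
\begin{align*}
\log\cN(\eps,\cF)&\le C\log(2n)+(\sqrt\ell+C\log\ell)\sum_{i=1}^{i_*}d(u_i)\\
&\le(2+o(1))\int_0^{\ell+3\sqrt\ell}R(u/\log\ell)\,du+\frac{C\ell^2}{\log^3\ell}=(1+o(1))\deff\,\ell.
\end{align*}

\emph{Lower bound.} By passing to subsequences, it is enough to treat two cases: $n\to\infty$, and fixed widths. Suppose first that $n\to\infty$, so that $\deff\to\infty$ by \eqref{eq:R}.

\emph{Step 1: selection of neurons.} Set the first neuron of gate $j$ equal to $\tanh(3^jat)$, with $a=1/\log\ell$. Index the remaining neurons by $\alpha$, and let $j(\alpha)$ be the gate of $\alpha$. With indeterminates $x_\alpha$, form the matrix
\[
\big[\omega_{j(\alpha)}x_\alpha^{\mu}\big],
\]
whose columns are indexed by $\alpha$ and whose rows are indexed by pairs $(\mu,\omega)$, with $0\le\mu<\lfloor M\rfloor$ and $\omega\in\Omega$.

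For an integer $1\le m\le M$, the rows with $\mu<m$ have rank at least $R(m)-N$ over the field of rational functions. Indeed, Property~4 provides disjoint sets $I_0,\dots,I_{m-1}$ of at least this total size, such that the vectors $v_{j(\alpha)}$, $\alpha\in I_\mu$, are independent for each $\mu$. Choose $|I_\mu|$ rows of level $\mu$ on which these vectors have nonzero determinant. In the resulting minor, the coefficient of $\prod_\mu\prod_{\alpha\in I_\mu}x_\alpha^\mu$ is, up to sign, the product of those determinants.

Choose a basis $\cR$ of the rows greedily, in increasing order of $\mu$, and let $p=|\cR|$. Then
\begin{align}\label{eq:rows}
\#\{(\mu,\omega)\in\cR:\mu<m\}\ge R(m)-N,\qquad p\le\min\{n,|\Omega|M\}\le C\deff.
\end{align}
Select $p$ columns whose minor $Q(x)$ on the rows $\cR$ is nonzero. This polynomial has integer coefficients. For the selected neurons put
\[
w_\alpha=s\xi_\alpha,\qquad\tanh b_\alpha=s\eta_\alpha,\qquad s=\ell^{-1/2},\quad(\xi,\eta)\in[-1,1]^{2p},
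\]
and give the unselected ones zero parameters. The squared parameter norm is at most $Ca^2+Cp/\ell$, which tends to zero. Let $\widetilde G$ be the contribution of the selected neurons to $G$. Let $\Theta(\xi,\eta)\in\mathbb R^{2p}$ list the coefficients of $t^{2\mu}$ and $t^{2\mu+1}$ in the Taylor series of $\widetilde G_\omega$ at $0$, for $(\mu,\omega)\in\cR$.

\emph{Step 2: the image of $\Theta$ has large volume.} The derivative $\tanh^{(\nu)}b$ is a polynomial of degree $\nu+1$ in $\tanh b$. Hence $\Theta$ is a polynomial map of degree at most $4M$. Each variable occurs in only two columns of its Jacobian matrix $\Theta'$, so $\det\Theta'$ has degree at most $8M$ in each variable.

Write $\mathrm{sech}^2z=\sum_\mu\kappa_\mu z^{2\mu}$. The partial fraction expansion of $\tanh$ gives
\[
|\kappa_\mu|=2(2\mu+1)\sum_{\nu\ge0}\big(\pi(\nu+\tfrac12)\big)^{-2\mu-2}\ge(2/\pi)^{2\mu+2}.
\]
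At $\eta=0$, the derivative of $\widetilde G$ with respect to $\eta_\alpha$ is the even function $s\,v_{j(\alpha)}\mathrm{sech}^2(s\xi_\alpha t)$, and the derivative with respect to $\xi_\alpha$ is $t$ times this function. The Jacobian matrix therefore splits into two equal blocks, and
\begin{align}
\det\Theta'(\xi,0)=\pm Q\big((\xi_\alpha^2)_\alpha\big)^2\prod_{(\mu,\omega)\in\cR}\kappa_\mu^2\,\ell^{-2\mu-1}.
\end{align}
So some coefficient of $\det\Theta'$ has modulus at least $e^{-CpM}\prod_{\cR}\ell^{-2\mu}$.

Expansion in Legendre polynomials shows that each coefficient of a univariate polynomial of degree at most $8M$ is bounded by $C^M$ times its norm in $L^1[-1,1]$. Applying this in each of the $2p$ variables gives $\int|\det\Theta'|\ge e^{-CpM}\prod_\cR\ell^{-2\mu}$. By B\'ezout's theorem, a point has at most $(4M)^{2p}$ preimages at which $\Theta'$ is invertible. The area formula now yields
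\begin{align}\label{eq:vol}
\mathrm{vol}\,\Theta\big([-1,1]^{2p}\big)\ge e^{-CpM}\prod_{(\mu,\omega)\in\cR}\ell^{-2\mu}.
\end{align}

\emph{Step 3: the expectation value determines $\Theta$.} Suppose that two choices of $(\xi,\eta)$, with contributions $\widetilde G$ and $\widehat G$, give functions in the same ball of radius $\eps$. The difference of these functions is $\sum_\omega h_\omega e^{\ii\psi_\omega}$, where $\psi_\omega$ is as in Proposition~1 with $u=\ell$, and
\[
h_\omega(z)=c_\omega e^{\ii\omega\cdot\bm\theta_0}\big(e^{\ii z\widetilde G_\omega(z)}-e^{\ii z\widehat G_\omega(z)}\big).
\]
The numbers $\sum_j3^{-j}\omega_j$ are distinct, by uniqueness of balanced ternary expansions. On $|z|\le\ell^{1/10}$, \eqref{eq:tanh} bounds both exponents by $C\ell^{7/10}$, so $|h_\omega|\le e^\ell$. Proposition~1 with the fixed value $q=|\Omega|$ gives
\[
\big|e^{\ii z(\widetilde G_\omega-\widehat G_\omega)(z)}-1\big|\le e^{-\ell+o(\ell)},\qquad|z|\le1.
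\]
The exponent on the left vanishes at $z=0$. By continuity it is the principal logarithm of the exponential, so it is also at most $e^{-\ell+o(\ell)}$ in modulus. By Cauchy's estimates, the two values of $\Theta$ differ by at most $e^{-\ell+o(\ell)}$ in every coordinate.

Each ball of a cover thus accounts for a volume of at most $e^{-2p\ell+o(p\ell)}$ in \eqref{eq:vol}. Using \eqref{eq:rows} and $M=o(\ell)$, we obtain
\begin{align*}
\log\cN(\eps,\cF)&\ge2\log\ell\sum_{(\mu,\omega)\in\cR}(M-\mu)-o(p\ell)\\
&\ge2\log\ell\sum_{m=1}^{\lfloor M\rfloor}(R(m)-N)-o(p\ell)\ge(1-o(1))\deff\,\ell-2N\ell.
\end{align*}
Since $\deff\to\infty$, this is the required bound.

\emph{Fixed widths.} Now $\deff\to n_w$. Choose $\mathbf w$ with $\|\mathbf w\|_2<W$, with nonzero slopes and pairwise distinct ratios $b/w$. Different neurons then have disjoint sets of poles.

The functions $e^{\ii\omega\cdot\bm\theta(z)}$ are linearly independent over the field of meromorphic functions on $\mathbb C$. Otherwise, take a shortest relation, divide it by one of its terms, and differentiate. By minimality each quotient of terms is constant. Some $e^{\ii(\omega-\omega')\cdot\bm\theta(z)}$ with $\omega\ne\omega'$ is then meromorphic, which is impossible because its exponent has a pole.

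Denote by a dot the derivative in a direction $\dot{\mathbf w}$. If
\[
\dot f(t)=\ii t\sum_\omega c_\omega\,(\omega\cdot\dot g(t))\,e^{\ii\omega\cdot\bm\theta(t)}
\]
vanishes on $[0,T]$, then analytic continuation and independence give $\sum_jv_j\dot g_j=0$. A neuron contributes $(\dot wz+\dot b)\,\mathrm{sech}^2(wz+b)$ to $\dot g_j$. Unless $\dot w=\dot b=0$, this term has poles that no other neuron shares. Since every $v_j\ne0$, we get $\dot{\mathbf w}=0$. The continuously differentiable map $\mathbf w\mapsto f_{\mathbf w}\in C[0,T]$ is therefore bi-Lipschitz near $\mathbf w$, and $\log\cN(\eps,\cF)\ge n_w\ell-\mathcal O(1)$.
\end{proof}

For comparison, the earlier result reads as follows in our notation.
\medskip

\textbf{Theorem 1 of \cite{FGR}.}
\emph{If $L_w$ is the Lipschitz constant of $\mathbf w\mapsto\bm\theta$ and $\|O\|_F$ is the Frobenius norm of $O$, the covering number of the model is at most}
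\begin{align}\label{eq:old}
\Big(\frac{2W\sqrt{n_w}\,2^{K_A/2}\|O\|_F\,2^kN_{\mathrm{rg}}L_w}{\eps}\Big)^{n_wN_{\mathrm{rg}}2^{2k}}.
\end{align}

Neither the base nor the exponent of \eqref{eq:explicit} contains $k$ or $N_{\mathrm{rg}}$. For fixed $T$, $W$ and small $\eps$, the logarithm of \eqref{eq:old} grows at least like $n_wN_{\mathrm{rg}}2^{2k}$, and that of \eqref{eq:count} grows like $n_w\log n_w$. Theorem~1 shows that the true worst-case order is $\sqrt{n_w}$. By \eqref{eq:worst}, no bound valid for all circuits can improve on the exponent $d_*$ by more than a constant factor. For a given circuit, Theorem~2 identifies the constant as well.

These statements have two limitations. First, the gain over \eqref{eq:count} uses the Euclidean constraint assumed in \cite{FGR}. If $W$ grows like $\sqrt{n_w}$, the exponent in \eqref{eq:explicit} is again linear in $n_w$. Second, Theorem~2 is asymptotic in $\eps$, and it needs some upper limit on the widths. For $F=\cos\theta_1$ and $\bm\theta_0=0$, the class contains $\cos\lambda t$ for all $0\le\lambda\le c\sqrt n$, so its covering number at a fixed small $\eps$ is unbounded in $n$.

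\section{Results}\label{sec4}

We illustrate Theorem~2 on a circuit used in \cite{FGR}, and then list the regimes described by Theorem~1.

\subsection{Example of the Two-Qubit Ansatz for a Dephasing Qubit}

The dephasing equation is solved in \cite{FGR} with the following circuit, whose angles we number from $1$ to $4$:
\begin{align}
U(\bm\theta)=\big(RZ(\theta_4)\otimes I\big)\,\mathrm{CNOT}\,\big(RZ(\theta_2)RY(\theta_1)\otimes RY(\theta_3)\big).
\end{align}
With the first qubit as system and control, and $O=\sigma_x$, one finds
\[
F=\sin\theta_1\sin\theta_3\cos(\theta_2+\theta_4).
\]
The only linear relation among the partial derivatives is $\partial_2F=\partial_4F$. Hence $R(x)=\min\{x,n_1\}+\min\{x,n_3\}+\min\{x,n_2+n_4\}$. Let $\varphi(y)=2y-y^2$ for $0\le y\le1$ and $\varphi(y)=1$ for $y\ge1$. Theorem~2 gives
\begin{align}
\log\cN(\eps,\cF)=(1+o(1))\Big[\varphi\Big(\frac{n_1}M\Big)+\varphi\Big(\frac{n_3}M\Big)+\varphi\Big(\frac{n_2+n_4}M\Big)\Big]\frac{\ell^2}{\log\ell}.
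\end{align}
The exponent in \eqref{eq:old} is $64n_w$ for this circuit. The true exponent is asymptotic to $n_w$ when $n_w=o(M)$, and it levels off at $3M$. About $3M$ neurons reach this plateau, provided that gates $1$ and $3$ receive a third each and gates $2$ and $4$ share the rest.

\subsection{Example on the Growth of the Worst-Case Exponent}

Comparing the terms in \eqref{eq:dstar} gives four regimes, where $\asymp$ denotes equality up to constant factors:
\begin{align}
d_*\asymp
\begin{cases}
n_w,& n_w\le\ell/\log\log\ell,\\
\ell/\log\log\ell,&\ell/\log\log\ell\le n_w\le(\ell/\log\ell)^2,\\
\ell/\log(2+\ell/\sqrt{n_w}),&(\ell/\log\ell)^2\le n_w\le\ell^2,\\
\sqrt{n_w},& n_w\ge\ell^2.
\end{cases}
\end{align}
Parameter counting therefore gives the right order exactly when $n_w=\mathcal O(\ell/\log\log\ell)$. In the second regime, every fixed circuit has exponent $\mathcal O(\ell/\log\ell)$ by Theorem~2. The larger value $\ell/\log\log\ell$ can be reached only by enlarging the circuit as the accuracy increases.

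\section{Conclusions}\label{sec5}

We have determined the logarithm of the covering number of the QNN--CNN ansatz, up to constant factors in the worst case and up to a factor $1+o(1)$ for each fixed circuit. Under a Euclidean bound on the weights, the effective dimension at fixed accuracy grows at most like $\sqrt{n_w}$, whatever the numbers of qubits and gates, and this rate is attained.

The results also quantify the strategy of widening the classical network first. For a fixed circuit, in the range of Theorem~2, each parameter of a gate on which $F$ depends initially contributes one dimension. The contribution then decreases, and it vanishes to leading order beyond $\log(1/\eps)/\log\log(1/\eps)$ neurons per gate. Further growth requires more linearly independent derivatives $\partial_jF$. These conclusions concern expressivity only, and we make no claim about gradient variances.

\section*{Declarations}

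\begin{itemize}
\item Data and code availability: no data or code were used.
\end{itemize}

\end{document}
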